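# Streamline Charts: Contrast-Free Axial Approximation of Planar Darcy Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Charted axial attention rests on the idea that a PDE solution operator becomes low-rank along coordinate lines once the coordinates are chosen well. Its existing guarantees assume that such a chart is available. We exhibit one for the linear source-to-solution map of $-\operatorname{div}(a\nabla u)=f$ on simply connected planar Lipschitz domains, with symmetric, measurable, uniformly elliptic $a$ and Dirichlet or inlet–outlet boundary conditions. The chart consists of the pressure and the stream function of one reference flow. For sources bounded by the dissipation density of that flow, a column layer followed by a rank-$R$ row layer has error at most $C/R$ at every point. The constant is absolute: it does not depend on the domain, on the contrast, anisotropy or roughness of $a$, or on the grid resolution. For this architecture, no other choice of charts has a better worst-case order. The proof uses a two-point maximum principle in which the ellipticity constants never appear.

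## 1 Introduction

Axial attention replaces all-pairs interaction on a grid by interaction along rows and columns. Its accuracy therefore depends on where those lines lie in the physical domain. The Charted Axial Transformer Operator (CATO) of Cheng, Wang, Schönlieb and Aviles-Rivero [1] learns a coordinate chart together with the operator. Its authors prove that an operator which is axially low-rank in some chart can be realized by their network. They also observe that their learned chart is strongly anisotropic, and they relate its main direction in Darcy flow to the pressure gradient.

Their theorem leaves the central question open. *Does an actual PDE admit a chart in which the required rank no longer depends on the geometry or the medium, and if so, which chart?*

We answer this for planar Darcy flow, using two axial layers and sources measured against the dissipation density of a reference flow. The rows should be the streamlines of that flow. Solutions have no uniform modulus of continuity along streamlines, so the result does not come from smoothness. Even so, all solutions for a given medium lie close to one small space on each streamline.

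The contributions are as follows.

- **A contrast-free bound.** In the pressure–streamline chart, rank $R$ gives uniform error $C/R$ for these sources, with $C$ absolute (Theorem 3.5).
- **A network guarantee.** On every grid laid out in this chart, two core CATO blocks reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ heads and sufficiently large hidden width (Corollary 3.6).
- **Optimality among all charts.** For each $R$, some smooth medium forces error $c/R$ on rank-$R$ row layers in every chart (Theorem 4.1).
- **The limits of the statement.** The uniform bound fails for rows that cross streamlines, for fixed row bases, for unweighted sources in the Dirichlet problem, and along streamlines in three dimensions (Proposition 4.2).

## 2 Related Work

**Learned coordinates.** Geo-FNO [2] and CATO [1] train coordinate maps inside neural operators. Dektor and Venturi [3] reduce the tensor rank of a given function by coordinate flows. Tran and Truong [4] obtain rank one in charts adapted to its level sets. We need one chart for the whole infinite-dimensional solution set.

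**Flow-adapted coordinates.** Pressure–streamline coordinates are classical and are used in multiscale flow simulation [5]. Owhadi and Zhang [6] showed that harmonic coordinates improve the regularity of solutions; their planar theory uses the univalence results of Alessandrini and Nesi [7]. Neither our chart nor the normal form in Lemma 3.1 is new.

**Compression of solution operators.** Bebendorf and Hackbusch [8] proved exponentially accurate block low-rank approximation of Green's functions, with constants that depend on the contrast. Berlyand and Owhadi [9] and Bebendorf [10] obtain contrast-robust estimates in flux norms. Saunier et al. [11] adapt clusters to a convection field to treat large Péclet numbers.

**Comparison with existing results.** Our rate is algebraic, but it holds pointwise and uniformly over all domains and coefficients in the class. We know of no earlier estimate of this kind. We borrow the doubling of variables from Kruzhkov's method, as developed in [12, 13]. Multiplying approximation numbers on nested domains follows [8], and distributing ranks over dyadic scales is standard in the theory of widths [14].

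## 3 Methodology

**Problem statement.** Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. Four boundary points divide $\partial\Omega$ into an inlet, an outlet, and two walls between them. Let $a$ be a symmetric measurable matrix field with eigenvalues between two positive constants. We write $u=Gf$ for the solution of

$$-\operatorname{div}(a\nabla u)=f,\qquad u=0\ \text{on the inlet and outlet}.$$

On the walls we impose either $a\nabla u\cdot n=0$ (the *insulated* case) or $u=0$ (the *Dirichlet* case). Statements cover both cases unless one is named. The letters $c,C$ denote absolute positive constants.

### 3.1 The streamline chart

In both cases, let $p$ solve the homogeneous equation with $p=0$ on the inlet, $p=1$ on the outlet, and insulated walls. Its dissipation density and total dissipation are

$$e=a\nabla p\cdot\nabla p,\qquad \kappa=\int_\Omega e .$$

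The stream function is defined by $(\partial_2\psi,-\partial_1\psi)=a\nabla p$. We normalize it to equal $0$ on one wall and $\kappa$ on the other. The *streamline chart* is

$$\Phi=(\xi,\eta)=(p,\psi/\kappa).$$

**Lemma 3.1 (Normal form).** *The map $\Phi$ is a homeomorphism of $\overline\Omega$ onto $[0,1]^2$, quasiconformal in $\Omega$. In these coordinates the problem becomes*

$$-Lu=f/e,\qquad L=\partial_\xi^2+\partial_\eta(b\,\partial_\eta),\qquad b=\kappa^{-2}\det a,$$

*with the same boundary conditions.*

We measure sources by $\|f\|_e=\operatorname{ess\,sup}|f|/e$. Comparison with $\xi(1-\xi)/2$ gives $\|Gf\|_\infty\le\|f\|_e/8$, with equality for $f=e$ in the insulated case. The function $b$ can be arbitrarily rough and of arbitrarily large contrast.

### 3.2 Theoretical underpinning

A *chart* is any homeomorphism $(\xi,\eta):\overline\Omega\to[0,1]^2$. Its *rows* are the level sets of $\eta$.

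**Definition 3.2 (Column–row operator).** A column–row operator of rank $R$ in a chart has the form

$$(G_Rf)(x)=\sum_{r=1}^R A_r(x)\int_\Omega k_r(\eta(x),y)f(y)\,dy,$$

with continuous $A_r$ and $k_r$.

In the streamline chart, after absorbing $\kappa$ into $k_r$, this reads

$$\sum_{r=1}^R A_r(\xi,\eta)\int_0^1\Big[\int_0^1k_r(\eta;\xi',\eta')\,\frac fe(\xi',\eta')\,d\eta'\Big]d\xi'. \tag{1}$$

The bracket acts within each column. The remaining operation is the rank-$R$ row term of [1, Definition 3.1].

We analyze one streamline $\{\eta=\eta_0\}$, $0<\eta_0<1$, by cutting the square along it and gluing it back. The next two lemmas are stated in chart coordinates.

**Lemma 3.3 (Cutting).** *Let $|f|\le1$. Let $u^+$ and $u^-$ solve $-Lu^\pm=f$ above and below the cut, with the cut insulated and the other boundary conditions unchanged. Then the traces $u^\pm(\cdot,\eta_0)$ are $\frac12$-Lipschitz.*

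For a Lipschitz function $\varphi$ vanishing at $0$ and $1$, let $U$ solve $LU=0$ on both sides of the cut, with homogeneous boundary conditions, continuous flux, and jump $U^+-U^-=\varphi$. Define the continuous function

$$T\varphi=U+\varphi(\xi)\mathbf 1_{\{\eta<\eta_0\}} .$$

For a linear operator $A$, the Gelfand number $c_n(A)$ is the infimum of its norms on closed subspaces of codimension at most $n$. Call $b$ *regular* if it is smooth and positive on the closed square and constant near the walls.

**Lemma 3.4 (Gluing).** *For regular $b$, the operator $T$, from the norm $\|\varphi'\|_\infty$ to $C([0,1]^2)$, satisfies $\|T\|\le C$ and $c_n(T)\le Cn^{-3/10}$.*

Together these lemmas already give a contrast-free rate. Applying them at every scale raises the exponent to one.

**Theorem 3.5 (Contrast-free axial approximation).** *For every $\Omega$ and $a$ as above and every $R\ge1$, there is a column–row operator $G_R$ of rank $R$ in the streamline chart such that*

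$$\sup_{\overline\Omega}|Gf-G_Rf|\le\frac CR\,\|f\|_e\qquad\text{for all }f.$$

As in [1], a *core* CATO block has no dropout, normalization or local convolution.

**Corollary 3.6.**

1. *The transposed operator handles all integrable sources in the dissipation-weighted mean:*
$$\int_\Omega|Gf-G_R^*f|\,e\,dx\le\frac CR\|f\|_{L^1(\Omega)}.$$
2. *Consider the solutions $h\in H^1(\Omega)\cap C(\overline\Omega)$ of the homogeneous equation with the wall condition, $|h|\le1$, and arbitrary inlet and outlet values. On the part of any streamline where $\frac13\le p\le\frac23$, they lie uniformly within $C/R$ of one $R$-dimensional space.*
3. *Take any uniform $H\times W$ grid in the streamline chart, and sources with $f/e$ constant on cells and bounded by $1$. A two-block core CATO on this grid, with $R+1$ column heads followed by $R$ row heads, predicts $Gf$ at all cell centres within $C/R$. Its hidden width may depend on the grid and the problem.*

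The proofs are in Appendix B.

## 4 Optimality Results

For a curve $\gamma$, let $d_R(\gamma)$ be the Kolmogorov $R$-width in $C(\gamma)$ of the set $\{Gf|_\gamma:\|f\|_e\le1\}$. On each row, a rank-$R$ column–row operator takes values in an $R$-dimensional space. Its error is therefore at least $d_R(\gamma)$ for each row $\gamma$. This remains true if its $R$ coefficients are allowed to depend nonlinearly on $f$.

**Theorem 4.1 (No chart has a better order).** *For every $R$ there is a smooth $a$ on the unit square, with $e\equiv1$, such that every chart has a row $\gamma$ with $d_R(\gamma)\ge c/R$.*

Combining the two theorems gives the minimax rate

$$\sup_{\Omega,\,a}\ \inf_{\text{charts}}\ \inf_{G_R}\ \sup_{\|f\|_e\le1}\|Gf-G_Rf\|_\infty\ \asymp\ \frac1R,$$

and the streamline chart attains this order for all $R$ at once.

**Proposition 4.2 (Role of the hypotheses).**

(a) *Rows must be streamlines. If an arc $\gamma\subset\Omega$ is not contained in a streamline, there is $c_\gamma>0$ such that, for every $R$, some coefficient with the same $p$ and $\psi$ has $d_R(\gamma)\ge c_\gamma$. In particular, no chart chosen independently of $a$ gives convergence uniform in $a$.*

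(b) *Row bases must depend on the medium. For every $\theta\in C_c^\infty(0,1)$ with $|\theta|\le\frac12$, some smooth $a=\operatorname{diag}(1,b)$ on the insulated square and some $|f|\le14$ give $Gf(\xi,\frac12)=\theta(\xi)\sin\pi\xi$.*

(c) *The weight cannot be dropped in the Dirichlet case. For every $R$ there is an $\Omega$ such that, for $a=I$, every chart has a row on which $\{Gf:|f|\le1\}$ has $R$-width at least $c\|G1\|_\infty$.*

(d) *The streamline estimate is planar. For every $R$, some coefficient on the unit cube with insulated side walls has $p=x_1$, $e\equiv1$, and a streamline with $d_R(\gamma)\ge\frac1{12}$.*

The proofs are in Appendix C.

## 5 Conclusion

For planar Darcy flow with dissipation-bounded sources, one reference solve produces a chart that removes all dependence of the axial rank on geometry and contrast. The resulting rate $1/R$ is the best worst-case order that a rank-$R$ row layer can reach in any chart.

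**Limitations.** The results concern the linear map $f\mapsto u$ for a given medium, as in the theory of [1]. They do not cover the map $a\mapsto u$ or training. The column kernels are dense, so we bound the number of heads and not the number of parameters. The grid lines must follow the chart, whereas the axial blocks of [1] use the chart only for positional encoding.

# Appendix

## A Table of Notation

| Symbol | Description |
|---|---|
| $S_I$ | The strip $I\times(0,1)$, for an interval $I\subset(0,1)$ |
| $\mathfrak a(u,v)$ | $\int(u_\xi v_\xi+bu_\eta v_\eta)$, taken on each side of the cut separately |
| $V_I$ | Functions in $H^1(S_I)$ vanishing on the vertical sides, and on the walls in the Dirichlet case |
| Homogeneous solution | $h\in H^1(S_I)\cap C(\overline{S_I})$ with the wall condition and $\mathfrak a(h,v)=0$ for all $v\in V_I$ |
| $G_I,\ T_I$ | The solution operator of $-L$ and the gluing operator on $S_I$ |
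| $E(n)$ | Supremum, over regular $b$ and all $\eta_0$, of $c_n$ for the map $f\mapsto Gf(\cdot,\eta_0)$ from $L^\infty$ to $C[0,1]$ |

## B Proofs of the Upper Bounds

We use the weak maximum principle, De Giorgi–Nash continuity up to the boundary, and smoothness up to flat sides for smooth data [15]. Insulated sides are treated by flattening and reflection. The regularity constants in these results depend on the coefficient, and we use them only qualitatively.

We also use the elementary inequalities

$$c_{n+m}(A+B)\le c_n(A)+c_m(B),\qquad c_{n+m}(AB)\le c_n(A)\,c_m(B).$$

### B.1 Proof of Lemma 3.1

The function $\psi$ solves the conjugate problem with coefficient $a/\det a$. It is constant on each wall and insulated on the inlet and outlet. Thus $\Phi$ is continuous on $\overline\Omega$. By the maximum principle it maps $\overline\Omega$ into the square, and it maps each boundary arc into the corresponding side. Its degree is therefore one.

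Since $\det D(p,\psi)=e$ is comparable to $|D(p,\psi)|^2$, the map is quasiregular. By Stoïlow factorization [16] it is open and discrete, with positive local degrees. Degree one makes it a quasiconformal homeomorphism onto the open square. A quasiconformal map between Jordan domains extends to a homeomorphism of their closures.

Finally, $a\nabla p\cdot\nabla\psi=0$ and $a\nabla\psi\cdot\nabla\psi=e\det a$, while $d\xi\,d\eta=e\,dx/\kappa$. Changing variables in the weak formulation gives the normal form. ∎

From now on we work in the square and write $f$ for $f/e$.

### B.2 A two-point maximum principle

The vertical primitive of a solution satisfies an equation in nondivergence form. The following lemma uses that equation only to compare signs.

**Lemma B.1.** *Let $[\alpha,\beta]\subset[0,1]$. Let $\Psi(s,t)$ be continuous on $[\alpha,\beta]\times[0,\tau]$ and $C^2$ for $\alpha<s<\beta$, with*

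$$|\Psi_{ss}+b\Psi_{tt}|\le\rho(t)m(s),$$

*where $b>0$ and $m$ is continuous. Suppose that on each horizontal side either $\Psi_t=0$ or $\Psi_{tt}=0$. Suppose also that either $\rho\equiv1$, or $\rho(t)=t$ and $\Psi(\cdot,0)=0$.*

*Let $\omega\ge0$ be lower semicontinuous on the triangle $\{\alpha\le s'\le s\le\beta\}$ and continuous inside it. Assume that*

$$\omega_{ss}\le-m(s),\qquad\omega_{s's'}\le-m(s')$$

*as distributions along interior coordinate lines. If*

$$|\Psi(s,t)-\Psi(s',t)|\le\rho(t)\,\omega(s,s')$$

*holds for all $t$ on the boundary of the triangle, then it holds throughout.*

*Proof.* Put $\omega_\epsilon=\omega+\epsilon(3-s^2-s'^2)$. Suppose that

$$W=\Psi(s,t)-\Psi(s',t)-\rho(t)\omega_\epsilon(s,s')$$

has a positive maximum. At that point $(s,s')$ is interior and $\rho(t)>0$. Varying $s$ and $s'$ separately gives

$$\Psi_{ss}(s,t)<-\rho(t)m(s),\qquad\Psi_{ss}(s',t)>\rho(t)m(s').$$

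The differential inequality then forces $\Psi_{tt}(s,t)>0>\Psi_{tt}(s',t)$, whatever the two values of $b$ are. Hence $W_{tt}>0$.

This excludes an interior $t$, and it excludes a side on which $\Psi_{tt}=0$. On a side with $\Psi_t=0$ we have $W_t=-\rho'\omega_\epsilon$. If $\rho\equiv1$, then $W_t=0$ and $W_{tt}>0$, so $W$ increases inward. If $\rho=t$, the side is $t=\tau$ and $W_t<0$, so again $W$ increases inward.

Thus $W\le0$. Let $\epsilon\to0$ and repeat the argument with $-\Psi$. ∎

### B.3 Proof of Lemma 3.3

By approximation, assume that $b$ is smooth and that $f$ is smooth with compact support in the upper rectangle. Put

$$\Psi(s,t)=\int_0^tu^+(s,\eta_0+r)\,dr.$$

The cut is insulated, so integrating the equation gives $|\Psi_{ss}+b\Psi_{tt}|\le t$. The maximum principle gives $|\Psi|\le t\,s(1-s)/2$.

Apply Lemma B.1 with $\rho=t$, $m=1$ and $\omega=d(1-d)/2$, where $d=s-s'$. Dividing by $t$ and letting $t\to0$ yields

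$$|u^+(s,\eta_0)-u^+(s',\eta_0)|\le d/2.$$

The lower rectangle is symmetric. ∎

### B.4 Proof of Lemma 3.4

In weak form, $U$ satisfies $\mathfrak a(U,v)=0$ for $v\in V_{(0,1)}$. So $T\varphi\in H^1$ satisfies

$$\mathfrak a(T\varphi,v)=\int_{\{\eta<\eta_0\}}\varphi'v_\xi,$$

and it has Lipschitz values on the Dirichlet sides. The family $\{T\varphi:\|\varphi'\|_\infty\le1\}$ is therefore equicontinuous, with a modulus depending on $b$.

**Step 1: a dual formula.** Let $g$ be a smooth probability density with compact support in the open square. Put $v=Gg\ge0$ and $m(s)=\int_0^1g(s,t)\,dt$. Reflection in the walls shows that $v$ is smooth on the closed square. Define

$$\Psi(s,t)=B(s)+\int_0^tv(s,r)\,dr,\qquad B''=-(bv_\eta)(\cdot,0),\quad B(0)=B(1)=0.$$

Then

$$\Psi_{ss}+b\Psi_{tt}=-\int_0^tg(s,r)\,dr, \tag{2}$$

and $\Psi$ satisfies the side conditions of Lemma B.1.

The function $\Psi$ is nondecreasing in $t$. Since $v_\eta\ge0$ on the lower wall, $B\ge0$. Since $v_\eta\le0$ on the upper wall, $\Psi_{ss}(\cdot,1)\ge-m$. Also $\Psi$ vanishes at $s=0$ and $s=1$. Consequently

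$$0\le\Psi(s,t)\le\min(s,1-s). \tag{3}$$

Green's formula on both sides of the cut gives $\int gU=\int_0^1\varphi\,(bv_\eta)(\cdot,\eta_0)$. Substituting (2) and integrating by parts, we obtain

$$\int g\,T\varphi=\int_0^1\varphi'z_g,\qquad z_g=\Psi_s(\cdot,\eta_0). \tag{4}$$

**Step 2: a logarithmic bound.** For $s'<s$ and $\sigma\in(0,1)$, let

$$\omega_\sigma(s,s')=(s-s')\big(1-\log\operatorname{diam}\{s,s',\sigma\}\big),$$

and set $\omega_\sigma=0$ on the diagonal.

Fix $s'$. If $\sigma\le s'$, the second derivative in $s$ is $-2/(s-\sigma)+(s-s')/(s-\sigma)^2<0$. If $\sigma>s'$, the function is linear for $s<\sigma$ and concave for $s>\sigma$, and its slope drops by one at $\sigma$. Thus $\partial_s^2\omega_\sigma\le-\delta_\sigma$. The same holds in $s'$ by symmetry.

We have $\omega_\sigma\ge s-s'$. By (3), Lemma B.1 applies with $\rho=1$ and $\omega=\int m(\sigma)\omega_\sigma\,d\sigma$. Hence

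$$|z_g(s)|\le\int_0^1m(\sigma)\big(1-\log|s-\sigma|\big)\,d\sigma. \tag{5}$$

With (4), this proves $\|T\|\le C$.

**Step 3: an interior bound for signed solutions.** Suppose $\Psi_{ss}+b\Psi_{tt}=0$ for $\alpha<s<\beta$, with the side conditions of Lemma B.1, and $|\Psi|\le M$ on the two vertical sides.

Then $|\Psi|\le M$ throughout the strip. Indeed, at a maximum of $\pm\Psi+\epsilon s^2$ with interior $s$ we would have $\pm\Psi_{tt}>0$, which is impossible as in Lemma B.1.

Now apply that lemma with $m=0$ and

$$\omega=2M\Big(\frac{s-s'}{\beta-s'}+\frac{s-s'}{s-\alpha}\Big),$$

set to zero on the diagonal. This function is separately concave, and it is at least $2M$ on the rest of the boundary of the triangle. We conclude that

$$|\Psi_s|\le2M\Big(\frac1{\beta-s}+\frac1{s-\alpha}\Big). \tag{6}$$

**Step 4: compactness.** Fix $k\ge3$. By equicontinuity, choose finitely many densities $g_i$, each supported in a set of diameter at most $1/k$, such that

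$$\|T\varphi\|_\infty\le\max_i\Big|\int g_iT\varphi\Big|+\frac1k\qquad\text{whenever }\|\varphi'\|_\infty\le1.$$

Write $\Psi_i,z_i$ for the associated functions.

Divide $[0,1]$ into $k$ equal intervals $J$. Call $J$ *good for $i$* if its concentric triple $3J$ lies in $[0,1]$ and avoids the $\xi$-projection of $\operatorname{supp}g_i$. For each $i$, only boundedly many intervals are not good. By (5), they contribute at most $C(\log k)/k$ to $\|z_i\|_{L^1}$.

Fix $J$ and consider the indices for which it is good. Let $y_i$ be the restriction of $\Psi_i$ to the two vertical sides of $S_{3J}$. Divide $J$ into $N$ equal cells with sample points $s_l$. Take $N$ so large that every $z_i$ is within $1/k$ of the step function with values $z_i(s_l)$.

Estimate (6) applies to all linear combinations of these $\Psi_i$. By Hahn–Banach, there are measures $\mu_l$ on the two vertical sides with

$$z_i(s_l)=\int y_i\,d\mu_l,\qquad\|\mu_l\|\le4k.$$

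The measure $\nu=(kN)^{-1}\sum_l|\mu_l|$ has mass at most $4$. The map sending $y$ to the step function with values $\int y\,d\mu_l$ is a contraction from $L^1(\nu)$ to $L^1(J)$.

Partition each vertical side into $O(k^2)$ pieces, each a point or an interval of $\nu$-mass at most $k^{-2}$. On each side, $y_i$ is monotone with values in $[0,1]$. It is therefore within $2k^{-2}$ in $L^1(\nu)$ of a function constant on the pieces. It follows that all these $z_i|_J$ lie within $3k^{-2}$ of one subspace of $L^1(J)$ of dimension $O(k^2)$.

Summing over $J$, every $z_i$ lies within $C(\log k)/k$ of one subspace of $L^1(0,1)$ of dimension $O(k^3)$. Restrict to those $\varphi$ whose derivative annihilates this subspace. Then (4) gives $c_{Ck^3}(T)\le C(\log k)/k$, which implies the claim. ∎

### B.5 Homogeneous solutions come from bounded sources

Multiplying a solution by a cutoff would introduce its derivative, which we cannot bound. We use an absorbing potential instead.

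**Lemma B.2.** *Let $I\subset K$ be intervals and $\epsilon>0$. Consider the homogeneous solutions $h$ on $S_K$ that vanish on each vertical side at distance less than $|I|$ from $I$. There is a linear map $h\mapsto f_h$ with*

$$\|f_h\|_\infty\le2|I|^{-2}\|h\|_\infty,\qquad\sup_{S_I}|h-G_Kf_h|\le\epsilon|I|^{-2}\|h\|_\infty.$$

*Proof.* Put $w=\operatorname{dist}(\xi,I)^2+\epsilon$. Solve $-Lr+2r/w=0$ with $r-h\in V_K$. Since $w''\le2$, the function $w$ is a supersolution. Comparison gives $|r|\le w\,|I|^{-2}\|h\|_\infty$. Take $f_h=2r/w$. Then $G_Kf_h=h-r$, and both bounds follow. ∎

### B.6 Proof of Theorem 3.5

**Step 1: a recursion.** Let $b$ be regular and $|f|\le1$. Take $u^\pm$ from Lemma 3.3 and put $\varphi=(u^+-u^-)(\cdot,\eta_0)$, so that $\|\varphi'\|_\infty\le1$. Subtracting $U$ from the pair $u^\pm$ removes its jump and produces $Gf$. Hence

$$Gf=u^+-T\varphi\qquad\text{on the streamline}. \tag{7}$$

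Fix $q\ge1$. Impose the at most $2^{q+1}$ linear conditions on $f$ that both traces $u^\pm$ vanish at all multiples of $2^{-q}$. Then $|u^+|\le2^{-q}$ on the streamline.

For a dyadic interval $I$, put $I^*=3I\cap(0,1)$. If $|I|\ge2^{-q}$, then $\varphi$ vanishes at the ends of $I^*$, so $T_{I^*}\varphi$ is defined. Rescaling $\xi$ only multiplies $b$ by a constant. Lemma 3.4 thus gives

$$\|T_{I^*}\|\le C|I|,\qquad c_n(T_{I^*})\le C|I|\,n^{-3/10}.$$

Let $I$ have length $2^{-j}$, where $1\le j\le q$, and let $P$ be its parent. The difference

$$h_I=T_{P^*}\varphi-T_{I^*}\varphi$$

is a homogeneous solution on $S_{I^*}$. It vanishes on any vertical side lying at $\xi=0$ or $\xi=1$. As an operator of $f$, it has $c_{2n}\le C2^{-j}n^{-3/10}$.

By Lemma B.2 and scaling, restricting such solutions to $I\times\{\eta_0\}$ is an operator with

$$c_n\le2|I|^{-2}|I^*|^2E(n)\le18E(n).$$

The map $f\mapsto h_I|_{I\times\{\eta_0\}}$ therefore has $c_{3n}\le C2^{-j}n^{-3/10}E(n)$.

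At a point whose $\xi$-coordinate lies in the dyadic intervals $I_1\supset\dots\supset I_q$, we have

$$T\varphi=T_{I_q^*}\varphi+\sum_{j=1}^qh_{I_j}.$$

Spend $3n_j$ conditions on each of the $2^j$ intervals of generation $j$. With (7), this gives

$$E\Big(2^{q+1}+3\sum_{j=1}^q2^jn_j\Big)\le C\Big(2^{-q}+\sum_{j=1}^q2^{-j}n_j^{-3/10}E(n_j)\Big) \tag{8}$$

for all positive integers $n_j$.

**Step 2: improving the exponent.** Suppose $E(n)\le Cn^{-\alpha}$. Put

$$\beta=\alpha+\tfrac3{10},\qquad\lambda=\frac2{1+\beta},\qquad n_j=\lceil2^{\lambda(q-j)}\rceil,\qquad\Sigma=\sum_{i=0}^{q-1}2^{(\lambda-1)i}.$$

Since $1-\beta\lambda=\lambda-1$, the argument of $E$ in (8) is $O(2^q\Sigma)$, and the right side is $O(2^{-q}\Sigma)$.

If $\beta<1$, this yields $E(n)\le Cn^{-\beta}$. If $\beta>1$, then $\Sigma$ is bounded and $E(n)\le C/n$. Start from $E(n)\le1/8$. The successive values of $\beta$ are $0.3$, $0.6$, $0.9$ and $1.2$, so

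$$E(n)\le C/n. \tag{9}$$

**Step 3: measurable coefficients.** Choose regular $b_l\to b$ almost everywhere, with common ellipticity bounds. The solution operators converge in norm from $L^\infty$ to $C$. To see this, take a bounded sequence $f_l$ with weak-star limit $f$. The solutions with data $(b_l,f_l)$ and with data $(b,f_l)$ are equicontinuous and bounded in $H^1$, and both sequences converge uniformly to $Gf$.

Thus the bound (9) holds for measurable $b$. By continuity it also holds for $\eta_0\in\{0,1\}$.

**Step 4: the kernels.** Write $Gf(x)=\int G_xf$. By equicontinuity, $x\mapsto G_x$ is continuous into $L^1$.

Fix a streamline and restrict to continuous $f$. By (9) and Hahn–Banach, there are $n$ measures whose span is within $C/n$, in total variation, of every $G_x$ on that streamline. Taking absolutely continuous parts does not increase this distance. Compactness, a partition of unity in $\xi$, and density of continuous functions in $L^1$ now give continuous $A_r,k_r$ with

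$$\Big\|G_{(\xi,\eta_0)}-\sum_{r=1}^nA_r(\xi)k_r\Big\|_{L^1}\le\frac Cn.$$

After doubling $C$, the same functions work for all $\eta$ near $\eta_0$.

Choose finitely many continuous functions $\chi_l(\eta)$, subordinate to these neighborhoods, with $\sum_l\chi_l^2=1$. Arrange that those of equal parity have disjoint supports. For each parity and each $r$, use the pair

$$\sum_l\chi_l(\eta)A_r^l(\xi),\qquad\sum_l\chi_l(\eta)k_r^l.$$

This defines a column–row operator of rank $2n$ with error $C/n$. For $R=1$ the zero operator suffices. ∎

### B.7 Proof of Corollary 3.6

Part 1 follows by duality, since $G$ is symmetric. Part 2 follows from Theorem 3.5 and Lemma B.2 with $I=(\frac13,\frac23)$ and $K=(0,1)$.

For part 3, integrating (1) over cells gives the output

$$\sum_rA_{r,ij}\,\frac1W\sum_{j'}Z_{r,ij'},\qquad Z_{r,ij}=\sum_{i'}K_r(j;i,i')f_{i'j}.$$

Choose $\Lambda$ with $K_r+\Lambda>0$ for all entries. Use a constant positional encoding, so that the rotary factors cancel. Let the lifting network store $f_{ij}$ and all node-dependent constants.

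Give column head $r$ the query $(\log(K_r(j;i,i')+\Lambda))_{i'}$ and one-hot keys. It returns $\sum_{i'}(K_r+\Lambda)f_{i'j}$ divided by a known node-dependent constant. One further uniform head returns the column mean. From these the first pointwise network recovers $Z_r$.

In the second block, $R$ uniform row heads average the $Z_r$, and the pointwise network forms the output, as in [1, Lemma 3.2]. All pointwise maps involved are continuous on compact sets. Universal approximation therefore realizes the composition to any desired accuracy. ∎

## C Proofs of the Lower Bounds

We use the following *sign test*. Suppose that $x_1,\dots,x_{R+1}\in\gamma$, and that for every choice of signs $\epsilon_i$ some admissible solution has $\epsilon_iu(x_i)\ge\delta$ for all $i$. Then the $R$-width is at least $\delta$. Indeed, each $R$-dimensional space is annihilated by a nonzero combination of the $R+1$ point evaluations. Take $\epsilon_i$ to be the signs of its coefficients.

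### C.1 Proof of Theorem 4.1

Take $a=\operatorname{diag}(1,b)$ with $b=\exp(2M(\xi-1))$. The streamline chart is the identity, and $e\equiv1$. Put $n=R+1$.

In any chart, the row through the centre must leave $[\frac14,\frac34]^2$. It therefore contains $n$ points $(\xi_i,\eta_i)$ of that square for which either the $\xi_i$ or the $\eta_i$ are $1/(4n)$-separated. We let $M\to\infty$. All limits below are uniform over such configurations.

Let $Y_k$ be $\cos\pi k\eta$ or $\sin\pi k\eta$, according to the wall condition. Then $GY_k=\phi_k(\xi)Y_k$, where

$$-\phi_k''+\pi^2k^2b\,\phi_k=1,\qquad\phi_k(0)=\phi_k(1)=0.$$

The $\phi_k$ take values in $[0,\frac18]$ and are uniformly bounded in $H_0^1$.

**Separated $\eta_i$.** Choose $f=f(\eta)$ with compact support in $(0,1)$, with $|f|\le1$ and $f(\eta_i)=\epsilon_i$, and with $C^2$ norm bounded in terms of $n$. For fixed $k$ we have $\phi_k\to\xi(1-\xi)/2$. Hence $Gf\to f\,\xi(1-\xi)/2$ uniformly, and the sign test gives a constant lower bound.

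**Separated $\xi_i$.** For $\sigma\in[\frac18,\frac78]$ put $\delta=\exp(M(\sigma-1))$. Suppose $k\delta$ stays in a compact subset of $(0,\infty)$. Then $k^2b$ tends to $0$ for $\xi<\sigma$ and to $\infty$ for $\xi>\sigma$. By the $H^1_0$ bound,

$$\phi_k\to\xi(\sigma-\xi)_+/2\qquad\text{uniformly}.$$

Let $\chi^\sigma(\eta)\in[0,1]$ be a smooth cutoff that equals $1$ within distance $\delta$ of $\{\eta_i\}$, vanishes beyond distance $2\delta$, and has second derivative $O(\delta^{-2})$. Its $k$th Fourier coefficient is at most $C_n\delta(1+k\delta)^{-2}$. The modes with $k\delta\notin[1/D,D]$ therefore contribute $O_n(1/D+\delta)$. Letting $M\to\infty$ and then $D\to\infty$ gives

$$G\chi^\sigma-\chi^\sigma\,\xi(\sigma-\xi)_+/2\to0\qquad\text{uniformly}.$$

With $\tau=1/(16n)$, set

$$f=\sum_i\epsilon_i\big(\chi^{\xi_i+\tau}-2\chi^{\xi_i}+\chi^{\xi_i-\tau}\big).$$

For large $M$, these $3n$ cutoffs increase with their superscripts. So $f$ is a signed sum of distinct consecutive differences, and $|f|\le1$.

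Every cutoff equals $1$ at each $\eta_l$. The second difference of $(\sigma-\xi)_+$ at $\sigma=\xi_i$ is a tent of height $\tau$, supported in $|\xi-\xi_i|\le\tau$. Therefore

$$\epsilon_l\,Gf(\xi_l,\eta_l)\to\frac{\xi_l\tau}2\ge\frac1{128n}.$$

The sign test completes the proof. ∎

### C.2 Proof of Proposition 4.2

**(a)** Pull the normal form $b\equiv\delta$ back by $\Phi$. Since $\Phi$ is quasiconformal, this gives an admissible coefficient with the same $p$ and $\psi$.

Choose $R+1$ points of $\gamma$ with distinct $\eta_i$. Choose a smooth, compactly supported $f(\eta)$ with $|f|\le1$ and $f(\eta_i)=\epsilon_i$. Since $L(f\,\xi(1-\xi)/2)=-f+O(\delta)$, we have $Gf\to f\,\xi(1-\xi)/2$ uniformly as $\delta\to0$. The sign test applies with $c_\gamma=\frac14\min_\gamma\xi(1-\xi)$.

For the last assertion, fix a chart and an interior arc of one of its rows. If that arc is a streamline for some $a$, push $a$ forward by a compactly supported diffeomorphism that fixes one point of the arc and moves the streamline off another. The arc is then no longer a streamline.

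**(b)** Let $Y(\eta)$ be smooth, with $Y'>0$ on $(0,1)$. Let it equal $-\cos\pi\eta$ near the walls and $3(\eta-\frac12)/(4\delta)$ for $|\eta-\frac12|\le\delta$. Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$ and $|\zeta'|<\frac32$. Put

$$w=\theta(\xi)\sin(\pi\xi)\,\zeta\Big(\frac{\eta-1/2}\delta\Big),\qquad u=Y(\eta)\sin\pi\xi+w.$$

Then $u_\eta>0$ in the open square, and $u$ has the required trace. Fix a cutoff $\chi\in C_c^\infty(0,1)$ equal to $1$ near $\frac12$, and define $b$ by

$$b\,u_\eta=\sin\pi\xi\,\sin\pi\eta-\chi(\eta)\int_0^\eta w_{\xi\xi}.$$

The last term is $O(\delta)$ and is supported in a fixed compact subset of the open square. So $b$ is smooth and positive for small $\delta$. In $Lu$ the term $w_{\xi\xi}$ cancels, leaving $|Lu|\le\pi^2+\pi+O(\delta)\le14$.

**(c)** Let $\mathcal T_1$ be one edge, rooted at an endpoint. Form $\mathcal T_{k+1}$ by joining a new root to the roots of three copies of $\mathcal T_k$.

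By the usual pathwidth argument, every continuous function on $\mathcal T_k$ has a level set meeting $k$ pairwise disjoint edges. Indeed, by induction the three copies supply levels $t_1\le t_2\le t_3$. A path between the corresponding points of the first and third copies takes the value $t_2$ on an edge disjoint from the second copy.

Draw $\mathcal T_{R+1}$ in the plane with straight edges, and let $\Omega$ be its $\delta$-neighborhood for small $\delta$. Every chart has a row containing $R+1$ points $x_i$ of the tree at mutual distances greater than $2\delta$. Let $\zeta$ be a smooth bump supported in the unit disc with $\zeta(0)=1$. The functions

$$\sum_i\epsilon_i\,\delta^2\zeta\big((x-x_i)/\delta\big)$$

have uniformly bounded Laplacians, so the width on that row is at least $c\delta^2$.

The tree has degree at most four. For small $\delta$, Brownian motion started anywhere in $\Omega$ is therefore outside $\Omega$ at time $C\delta^2$ with probability at least $\frac12$. Its expected exit time is $O(\delta^2)$, and so $\|G1\|_\infty\le C\delta^2$.

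**(d)** Write points as $(\xi,\eta)$ with $\eta\in(0,1)^2$. For $i=1,\dots,R+1$, fix disjoint closed intervals $I_i\subset(\frac14,\frac34)$ and disjoint closed discs $Q_i$. For each sign pattern, fix a smooth $f(\eta)$ with $|f|\le1$ and $f=\epsilon_i$ on $Q_i$. Put $u_*=f\,\xi(1-\xi)/2$.

Join each $Q_i$ by a thin corridor to a common tiny disc $Q_0$, obtaining a connected Lipschitz domain $U_i$. Choose the corridors and $Q_0$ so small that a smooth cutoff $\chi_i\in[0,1]$, equal to $1$ on $U_i$, has support of area at most $\delta$ outside $Q_i$. Take $a=\operatorname{diag}(1,B,B)$, with $B=1/\lambda$ on the sets $I_i\times U_i$ and $B=\lambda$ elsewhere. Then $p=\xi$ and $e\equiv1$.

The solution $u$ minimizes

$$\|\partial_\xi(u-u_*)\|_2^2+\int B|\nabla_\eta u|^2.$$

Let $\theta_i(\xi)$ be fixed smooth cutoffs with disjoint supports, equal to $1$ on $I_i$. The competitor

$$u_*+\sum_i\theta_i(\xi)\chi_i(\eta)\,(\epsilon_i-f(\eta))\,\xi(1-\xi)/2$$

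is independent of $\eta$ on each $I_i\times U_i$. It bounds the minimum by $C_R\delta+C_{R,\delta}\lambda$.

Take $\delta$ small and then let $\lambda\to0$. The mean of $u(\xi,\cdot)$ over $Q_i$ is uniformly close to $\epsilon_i\,\xi(1-\xi)/2$. By the Poincaré inequality on $U_i$, the difference between $u$ and this mean tends to zero in $L^2(I_i\times U_i)$.

There are finitely many sign patterns, and $\xi(1-\xi)/2\ge\frac3{32}>\frac1{12}$ on each $I_i$. For small $\lambda$ we can therefore choose one $\eta\in Q_0$ and points $\xi_i\in I_i$ with $\epsilon_iu(\xi_i,\eta)\ge\frac1{12}$ for all $i$ and all patterns. These points lie on one streamline, and the sign test applies. ∎
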